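\documentclass[]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mse}{\mathrm{mse}}
\newcommand{\sev}{\mathrm{sev}}
\newcommand{\iv}{\mathrm{iv}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The Price of Vanishing Risk:\\ An Uncertainty Principle for Arbitrary Priors in Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
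We prove an uncertainty principle between the mean squared error ($\mse$) of an estimator and its risk, measured by the expected predictive variance of the squared error ($\sev$). It applies to every square-integrable state in $\R^n$ whose observation contains additive, independent, standard Gaussian noise. The benchmark is the best estimator uncorrelated with the noise, at a slightly higher signal-to-noise ratio (SNR). Any estimator that beats this benchmark by a margin of order $n$ has $\sev\ge cn$, where $c$ depends only on the normalized margin, the SNR increment and the norm of a gain matrix. For a directly observed state with minimum $\mse$ (MMSE) asymptotic to $nM$, it follows that $\sev=o(n)$ forces $\mse\ge nM/(1-M)-o(n)$, unless the normalized MMSE jumps just above the given SNR. This threshold is attained for every $M\in(0,1)$. The exception cannot be removed: we construct priors at such a phase transition for which a linear estimator is asymptotically optimal and has $\sev=o(n)$. For the conditional mean of a directly observed state there is no exception. Its $\sev$ is at least $4nM^3/(1+M)$ for every prior with MMSE $nM$, and this is asymptotically sharp.
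\end{abstract}

\section{Introduction}\label{s:intro}

An estimator that is good on average can still incur errors that vary widely from one use to the next. Risk-aware estimation controls this variation explicitly. In the formulation of \cite{KCPR}, the mean squared error ($\mse$) is minimized under a constraint on the expected variance of the squared error given the data ($\sev$), and the solutions form a one-parameter family available in closed form.

Koumpis and Kalogerias \cite{KK} asked for a law that prevents the two criteria from being small together, whatever the estimator. They proved that $\mse\cdot\sev\ge\mathfrak h(\mathcal P)$, and related $\mathfrak h(\mathcal P)$ to the skewness of the model $\mathcal P$. Their constant is the minimum of the same product along the optimal family, so it has to be computed for each model. It can also vanish: if the state lies on a sphere, the center of the sphere is an estimator with no risk. That estimator ignores the data, which suggests a sharper question. Must an estimator that \emph{uses} the data be risky, and how much accuracy does it cost to remove the risk?

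Since $\sev$ is the Bayes error of estimating the loss, the question is related to the literature on loss estimation. Li \cite{Li} identified the scale $\sqrt n$ for squared radii of honest confidence balls in $\R^n$. Cai and Guo \cite{CG} gave minimax lower bounds for loss estimation in sparse regression. Bellec and Zhang \cite{BZ} computed the error of Stein's unbiased risk estimate, which bounds $\sev$ from above. Lower bounds on the bias--variance trade-off appear in \cite{DS}. We know of no earlier lower bound of order $n$ on $\sev$ that covers arbitrary priors and all near-optimal estimators. We prove such a bound for observations in additive Gaussian noise, assuming only a second moment of the state $X\in\R^n$.

\textbf{--An Uncertainty Principle for All Priors and Estimators (Section \ref{s:up}).}
Call the least $\mse$ of an estimator uncorrelated with the noise the \emph{extrinsic error}. Suppose an estimator beats the extrinsic error, taken at a slightly higher signal-to-noise ratio (SNR), by a margin of order $n$. We show that it has $\sev\ge cn$. The constant is explicit. It depends only on the normalized margin, the SNR increment, and the operator norm of the gain matrix that defines the extrinsic error. The observation model may be nonlinear, and no smoothness is required of the prior or of the estimator.

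\textbf{--Sharp Thresholds (Section \ref{s:sharp}).}
Let the state be observed directly in unit noise, with minimum $\mse$ (MMSE) asymptotic to $nM$. If the normalized MMSE does not jump just above this SNR, then
\[
\sev=o(n)\quad\Longrightarrow\quad \mse\ge \frac{nM}{1-M}-o(n),
\]
and the right side is attained. A frequentist version holds on every compact star-shaped parameter set, with no condition on jumps. For the conditional mean in the same model we give an exact formula for $\sev$ and an asymptotically sharp lower bound, both valid for every prior.

\textbf{--Free Hedging at Phase Transitions (Section \ref{s:free}).}
The SNR increment is necessary. For each $M\in(0,1)$ we construct priors for which one linear estimator has $\mse=\mathrm{MMSE}+o(n)=nM$ and $\sev=o(n)$, while the conditional mean has $\sev/n\to\infty$. Thus a fixed MMSE is compatible with removing the risk at negligible cost, but only at a first-order phase transition.

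Our proofs borrow several tools. The extrinsic error is the error of the divergence-free estimators of Ma and Ping \cite{MP}. Following the posterior along the SNR is Eldan's stochastic localization \cite{Eldan,EM}, and It\^o's formula for spectral functions of its covariance is standard there \cite{KL,Guan}. We also use the second order Stein formula \cite{BZ}, a quadratic partition of unity as in IMS localization \cite{CFKS}, and the threshold and covering arguments of random coding \cite{HV,PPV}.

\section{Risk and Extrinsic Error in Gaussian Noise}\label{s:setup}

Let the state $X\in\R^n$ and the signal $S\in\R^m$ have any joint law with $\E\|X\|^2<\infty$. We observe
\[
Y=S+Z,\qquad Z\sim\mathcal N(0,I_m)\ \text{independent of }(X,S).
\]
This includes linear and nonlinear measurements, possibly with further non-Gaussian noise absorbed in $S$. We call $S=X$ the \emph{direct model}. Norms and inner products are Euclidean for vectors and Frobenius for matrices, and $\|\cdot\|_{\rm op}$ is the operator norm.

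An estimator $\hat X=g(Y)$ is \emph{admissible} if $g$ is Borel and $\E\|\hat X\|^2<\infty$. With $L=\|X-\hat X\|^2$, put
\[
\mse(\hat X)=\E L,\qquad \sev(\hat X)=\E\Var(L\mid Y),\qquad
\iv(\hat X)=\inf_{\psi}\E\Var\big(L-\psi(Y)\mid X,S\big).
\]
The infimum is over Borel functions, and variances may be infinite. The \emph{interaction variance} $\iv$ discards the parts of the loss that depend on the data alone or on $(X,S)$ alone. The choice $\psi(Y)=\E\{L\mid Y\}$ gives $\sev\ge\iv$, and our main bounds hold for $\iv$.

To vary the SNR, let $W$ be a standard Brownian motion independent of $(X,S)$ with $W_1=Z$, and set $Y_s=sS+W_s$. Then $Y_1=Y$, and $Y_s$ is sufficient for $(X,S)$ given $(Y_r)_{r\le s}$. A bar denotes conditional expectation given $Y_s$, so that $\bar X_s=\E\{X\mid Y_s\}$ and $\mmse(s)=\E\|X-\bar X_s\|^2$. The \emph{extrinsic error} is
\begin{equation}\label{e:ext}
\ext(s)=\min\big\{\E\|X-g(Y_s)\|^2:\ \E\{g(Y_s)W_s^\top\}=0\big\}.
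\end{equation}
We use it in dual form. For $K\in\R^{n\times m}$, define
\begin{align}
\Psi_K(s)&=\E\|X\|^2-\E\|\bar X_s-K\bar W_s\|^2\label{e:psi1}\\
&=\mmse(s)+2\E\langle \bar X_s,K\bar W_s\rangle-\E\|K\bar W_s\|^2\label{e:psi2}\\
&=\E\tr\Cov(X-KW_s\mid Y_s)-s\|K\|^2.\label{e:psi3}
\end{align}
The constraint in \eqref{e:ext} says that $g(Y_s)$ is orthogonal in $L^2$ to the finite-dimensional space $\{K\bar W_s\}_K$. So $\ext(s)-\mmse(s)$ is the squared norm of the projection of $\bar X_s$ on that space, and \eqref{e:psi2} gives
\[
\ext(s)=\max_K\Psi_K(s).
\]
We call a maximizer an \emph{extrinsic gain}. The increments of $W$ after time $s$ are independent of $(Y_r)_{r\le s}$, so $\bar X_s-K\bar W_s$ is a martingale. By \eqref{e:psi1}, each $\Psi_K$ is therefore nonincreasing.

In the direct model $X-pW_s=(1+sp)X-pY_s$, and \eqref{e:psi3} gives, for $p>0$,
\begin{equation}\label{e:direct}
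\Psi_{pI}(s)=(1+sp)^2\,\mmse(s)-snp^2,\qquad\text{so}\qquad
\Psi_{pI}(s)\ge np\iff \mmse(s)\ge\frac{np}{1+sp}.
\end{equation}
In particular, $\mmse(1)=nM$ implies $\ext(1)\ge nM/(1-M)$. This is the expression found in \cite{MP}.

\section{Uncertainty Principles}\label{s:up}

We need three lemmata, which are proved in the Appendix. In all three, $(X,S)$ is bounded. We regard posterior moments as functions of the value $y$ of $Y_s$. Derivatives are taken in $y$, and expectations at $y=Y_s$. Let $f_s$ be the density of $Y_s$, and put
\[
\Sigma_s=\Cov(X\mid Y_s),\qquad C_s=\Cov(X,S\mid Y_s),\qquad H_s=I/s-\Cov(S\mid Y_s).
\]
The posterior is the prior tilted by $\exp(\langle y,S\rangle-s\|S\|^2/2)$. Hence these functions are smooth and bounded with bounded derivatives, $\nabla\bar X_s=C_s$, and $-\nabla^2\log f_s=H_s$. For a matrix field $\Pi$ we write $\|\nabla\Pi\|^2=\sum_k\|\partial_k\Pi\|^2$. Scalar functions act on symmetric matrices through their eigenvalues.

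\begin{lem}[\textbf{Risk Controls Sensitivity}]\label{l:sens}
Let $\hat X=g(Y)$ be admissible, and put $g_s(y)=\E\, g\big(y/s+\sqrt{1-1/s}\,Z\big)$ for $s>1$. Then $g_s$ is smooth, $\E\|X-g_s(Y_s)\|^2\le\mse(\hat X)$, $\int_1^\infty\E\|\nabla g_s\|^2ds<\infty$, and
\[
\int_1^\infty\E\big\|\Sigma_s^{1/2}\nabla g_s\big\|^2\,ds\le\tfrac14\,\iv(\hat X).
\]
\end{lem}

\begin{lem}[\textbf{Localized Cram\'er--Rao Inequality}]\label{l:cr}
Let $\Pi:\R^m\to\R^{n\times m}$ be smooth and bounded with bounded derivatives. Let $b:\R^m\to\R^n$ be smooth with $b,\nabla b\in L^2(f_s)$. Then
\[
\E\|b\|^2+2\E\langle\Pi,\nabla b\rangle+\E\tr(\Pi H_s\Pi^\top)+\E\|\nabla\Pi\|^2\ge0.
\]
\end{lem}

\begin{lem}[\textbf{Dissipation}]\label{l:diss}
Let $\Phi:\R\to\R$ be smooth, convex and nonincreasing. Let $\chi_j$ be finitely many smooth functions, possibly none, with $\sum_j(\chi_j')^2\le\Phi''$. Then
\[
\frac{d}{ds}\E\tr\Phi(\Sigma_s)\ge\E\tr\big(-\Phi'(\Sigma_s)C_sC_s^\top\big)+\frac12\sum_j\E\|\nabla\chi_j(\Sigma_s)\|^2,
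\]
and both terms on the right are nonnegative.
\end{lem}

By Lemma \ref{l:sens}, a low-risk estimator barely responds to the data along the directions in which the posterior is spread out. The conditional mean does respond along them, and Lemma \ref{l:cr} turns this difference into excess error. The difficulty is that these directions depend on the data. Lemma \ref{l:diss} shows that, on average over the SNR, a logarithmic spectral cutoff of $\Sigma_s$ selects them with an arbitrarily small gradient per coordinate, whatever the prior.

\begin{thm}[\textbf{Uncertainty Principle}]\label{t:main}
Let $(X,S)$ have any law with $\E\|X\|^2<\infty$. Let $\tau\in(0,1]$, $\delta>0$ and $K\in\R^{n\times m}$. Every admissible estimator with $\mse(\hat X)\le\Psi_K(1+\tau)-n\delta$ satisfies
\[
\sev(\hat X)\ \ge\ \iv(\hat X)\ \ge\ n\delta^2\exp\Big(-\frac{150\,\|K\|_{\rm op}^2}{\tau\delta}\Big).
\]
If $K$ is an extrinsic gain at SNR $1+\tau$, the hypothesis reads $\mse(\hat X)\le\ext(1+\tau)-n\delta$.
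\end{thm}

\begin{proof}[Proof of Theorem \ref{t:main}]
Put $\rho=\|K\|_{\rm op}$. It is positive, because $\Psi_0(1+\tau)\le\mmse(1)\le\mse(\hat X)$.

\textit{Step 1: Truncation.} Conditioning on $\Omega_R=\{\|X\|+\|S\|\le R\}$ gives a model of the same form, and multiplies $\mse$ and $\iv$ by at most $1/\Prob(\Omega_R)$. For square-integrable $T$, the new conditional mean $\E\{T\one_{\Omega_R}\mid Y_s\}/\Prob(\Omega_R\mid Y_s)$ tends almost surely to $\E\{T\mid Y_s\}$ as $R\to\infty$. By Fatou's lemma and \eqref{e:psi3}, the limit inferior of the new $\Psi_K(s)$ is at least the old one. So the hypothesis holds for large $R$ with any smaller $\delta$. Since the bound is continuous in $\delta$, we may assume that $(X,S)$ is bounded.

\textit{Step 2: The cutoff.} Fix $\alpha,\lambda_1>0$ and put $\lambda_0=\lambda_1e^{-2/\alpha}$. Since $\int_{\lambda_0}^{\lambda_1}\alpha\,d\lambda/\lambda=2>\pi/2$, there is a smooth nondecreasing $\omega$ with
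\[
\omega=0\ \text{on }(-\infty,\lambda_0],\qquad \omega=\pi/2\ \text{on }[\lambda_1,\infty),\qquad \lambda\omega'(\lambda)\le\alpha.
\]
Let $\chi=\sin\omega$ and $\tilde\chi=\cos\omega$, and write $\chi_s=\chi(\Sigma_s)$ and $\tilde\chi_s=\tilde\chi(\Sigma_s)$. With $\nu=\iv(\hat X)/n$ and integrals over $[1,1+\tau]$, we have
\begin{gather}
\int\E\|(I-\chi_s)C_s\|^2ds\le n\lambda_1,\qquad
\int\E\|\chi_s\nabla g_s\|^2ds\le\frac{n\nu}{4\lambda_0},\label{e:b12}\\
\int\E\big\{\|\nabla\chi_s\|^2+\|\nabla\tilde\chi_s\|^2\big\}ds\le n\pi\alpha.\label{e:b3}
\end{gather}
The first bound is Lemma \ref{l:diss} for $\Phi(\lambda)=\int_\lambda^\infty(1-\chi(u))^2du$, which lies in $[0,\lambda_1]$ for $\lambda\ge0$. The second is Lemma \ref{l:sens} together with $\chi(\lambda)^2\le\lambda/\lambda_0$. The third is Lemma \ref{l:diss} for $\Phi(\lambda)=\int_\lambda^\infty(u-\lambda)\omega'(u)^2du$. This function has $\Phi''=(\chi')^2+(\tilde\chi')^2$ and lies in $[0,\pi\alpha/2]$ for $\lambda\ge0$.

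\textit{Step 3: Comparison with $\Psi_K$.} Take $s\in(1,1+\tau)$ with $\E\|\nabla g_s\|^2<\infty$, which holds for almost every $s$. Let $B=sK$ and $b=g_s-\bar X_s$. Lemma \ref{l:sens} gives
\begin{equation}\label{e:pyth}
\mse(\hat X)\ge\E\tr\Sigma_s+\E\|b\|^2.
\end{equation}
Since $X-KW_s=X+BS-KY_s$, formula \eqref{e:psi3} reads
\[
\Psi_K(s)=\E\tr\Sigma_s+2\E\langle B,C_s\rangle-\E\tr(BH_sB^\top).
\]
Apply Lemma \ref{l:cr} to the pairs $(b,\chi_sB)$ and $(0,\tilde\chi_sB)$, and add the results. As $\chi_s^2+\tilde\chi_s^2=I$ and $\|B\|_{\rm op}\le2\rho$, this gives
\[
\E\|b\|^2+2\E\langle\chi_sB,\nabla g_s-C_s\rangle+\E\tr(BH_sB^\top)+4\rho^2\,\E\big\{\|\nabla\chi_s\|^2+\|\nabla\tilde\chi_s\|^2\big\}\ge0.
\]
Because $\Psi_K$ is nonincreasing, the last three displays imply
\[
n\delta\le\Psi_K(s)-\mse(\hat X)\le2\E\langle B,(I-\chi_s)C_s\rangle+2\E\langle B,\chi_s\nabla g_s\rangle+4\rho^2\,\E\big\{\|\nabla\chi_s\|^2+\|\nabla\tilde\chi_s\|^2\big\}.
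\]
Now average over $s$. The bound $\|B\|\le2\rho\sqrt n$, the Cauchy--Schwarz inequality, \eqref{e:b12} and \eqref{e:b3} yield
\[
\delta\le4\rho\sqrt{\frac{\lambda_1}{\tau}}+2\rho\sqrt{\frac{\nu}{\tau\lambda_0}}+\frac{4\pi\rho^2\alpha}{\tau}.
\]

\textit{Step 4: Parameters.} Put $x=\rho^2/(\tau\delta)$, $\lambda_1=\delta/(256x)$ and $\alpha=1/(8\pi x)$. The first and third terms are then $\delta/4$ and $\delta/2$. Hence
\[
\nu\ge\frac{\lambda_0\delta}{64x}=\frac{\delta^2e^{-16\pi x}}{(128x)^2}\ge\delta^2e^{-150x},
\]
where we used $u\le e^{u/e}$ and $16\pi+256/e<150$.
\end{proof}

In the direct model, the directions removed by the cutoff increase the excess error. Using this gain makes the bound polynomial in the margin.

\begin{thm}[\textbf{Direct Observations}]\label{t:direct}
Let $S=X$ with $\E\|X\|^2<\infty$. Let $\tau,\delta\in(0,1]$, and let $p>0$ satisfy $\mmse(1+\tau)\ge np/(1+(1+\tau)p)$. Every admissible estimator with $\mse(\hat X)\le(1-\delta)np$ satisfies
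\[
\sev(\hat X)\ \ge\ \iv(\hat X)\ \ge\ \frac{np\,\delta^2}{50(1+p)}\Big(\frac{\delta}{2+2p}\Big)^{17/\tau}.
\]
\end{thm}

\begin{proof}[Proof of Theorem \ref{t:direct}]
By Step 1 above, with slightly smaller $p$ and $\delta$, we may assume that $X$ is bounded. By \eqref{e:direct} and monotonicity, $\Psi_{pI}(s)\ge np$ on $[1,1+\tau]$. Take the cutoff of Step 2 with $\lambda_1=p/(4+4p)$, and put
\[
\Phi(\lambda)=\int_\lambda^\infty(u-\lambda)\chi'(u)^2du,\qquad F(s)=\frac1n\E\tr\Phi(\Sigma_s),\qquad r(s)=\frac1n\E\|\Sigma_s^{1/2}\nabla g_s\|^2.
\]
Since $0\le u\chi'(u)\le\alpha$, we have $0\le\Phi\le\alpha(1-\chi)$ on $[0,\infty)$. Lemma \ref{l:diss} gives $\E\|\nabla\chi_s\|^2\le2nF'(s)$, and Lemma \ref{l:sens} gives $\int r\,ds\le\nu/4$.

Here $C_s=\Sigma_s$ and $H_s=I/s-\Sigma_s$. Lemma \ref{l:cr} for the pair $(g_s-\bar X_s,\,sp\chi_s)$, combined with \eqref{e:pyth}, gives for almost every $s\in(1,1+\tau)$
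\[
\mse(\hat X)\ge\E\tr\big\{\Sigma_s(I+sp\chi_s)^2-sp^2\chi_s^2\big\}-2ns^2p^2F'(s)-2nsp\sqrt{r(s)/\lambda_0}.
\]
The function $h(\lambda,c)=\lambda(1+spc)^2-sp^2c^2$ satisfies
\[
h(\lambda,c)-h(\lambda,1)=sp(1-c)\big[p(1+c)(1-s\lambda)-2\lambda\big].
\]
For $0\le\lambda\le\lambda_1$ and $c\in[0,1]$, the bracket is at least $p-2\lambda(1+p)\ge p/2$. For $\lambda>\lambda_1$ we have $\chi(\lambda)=1$. So $h(\lambda,\chi(\lambda))\ge h(\lambda,1)+sp^2\Phi(\lambda)/(2\alpha)$ for all $\lambda\ge0$. Since $\E\tr h(\Sigma_s,1)=\Psi_{pI}(s)\ge np$, we obtain
\[
p\delta\le2s^2p^2F'-\frac{sp^2}{2\alpha}F+2sp\sqrt{r/\lambda_0}.
\]
Multiply by $4/(s^2p)$, use $1\le s\le2$, and put $\beta=1/(8\alpha)$. This gives
\[
\delta\le8p(F'-\beta F)+8\sqrt{r/\lambda_0}.
\]
Integrate against $\beta e^{-\beta(s-1)}ds$ over $[1,1+\tau]$. By $0\le F\le\alpha$ and the Cauchy--Schwarz inequality,
\[
\delta(1-e^{-\beta\tau})\le pe^{-\beta\tau}+\sqrt{8\beta\nu/\lambda_0}.
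\]
Choose $\alpha$ so that $e^{-\beta\tau}=\delta/(2+2p)$. As $\delta\le1$, the square root is then at least $\delta/2$. Using $\lambda_0=\lambda_1e^{-16\beta}$ and $1/\beta\ge e^{1-\beta}$, we get
\[
\nu\ge\frac{\lambda_0\delta^2}{32\beta}\ge\frac{e}{128}\cdot\frac{p\,\delta^2}{1+p}\,e^{-17\beta}.
\]
The claim follows from $e/128>1/50$.
\end{proof}

\section{Sharp Thresholds and the Risk of the Conditional Mean}\label{s:sharp}

From now on $S=X$. Given a sequence of priors with finite second moments, in dimensions $n\to\infty$, define
\[
M_+=\lim_{s\downarrow1}\ \liminf_{n\to\infty}\frac{\mmse_n(s)}{n}\in[0,1].
\]
If $\mmse_n(1)/n\to M$, then $M_+\le M$. We speak of a \emph{first-order phase transition} when $M_+<M$.

\begin{cor}[\textbf{The Price of Vanishing Risk}]\label{c:price}
If $\sev(\hat X_n)=o(n)$, then $\liminf_n\mse(\hat X_n)/n\ge M_+/(1-M_+)$.
\end{cor}

\begin{proof}
Let $p>0$ satisfy $p/(1+p)<M_+$. The hypothesis of Theorem \ref{t:direct} on $p$ holds for some fixed $\tau$ and all large $n$. Hence, for each $\delta\in(0,1]$, the inequality $\mse(\hat X_n)\le(1-\delta)np$ holds only finitely often.
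\end{proof}

Star-shaped parameter sets have no such transitions in their minimax risk. Since Theorem \ref{t:direct} bounds $\iv$, we get a frequentist principle at the given SNR.

\begin{cor}[\textbf{Minimax Form}]\label{c:minimax}
Let $0<R<1$ and $0<D<R/(1-R)$. There is $c=c(R,D)>0$ with the following property. Let $\Theta\subset\R^n$ be compact and star-shaped about the origin, with minimax $\mse$ at least $nR$. If $\sup_{x\in\Theta}\E\|x-g(x+Z)\|^2\le nD$, then for every Borel $\psi$,
\[
\sup_{x\in\Theta}\Var\big(\|x-g(x+Z)\|^2-\psi(x+Z)\big)\ge cn.
\]
\end{cor}

\begin{proof}
Choose $s=1+\tau\in(1,2]$ so that $p=R/(s(1-R))$ exceeds $D$. Since $\Theta/\sqrt s\subset\Theta$, the minimax $\mse$ at SNR $s$ is at least $nR/s=np/(1+sp)$. On a compact set, the minimax $\mse$ equals the largest Bayes $\mse$ \cite[Ch.~4]{J}. Apply Theorem \ref{t:direct} to a maximizing prior, with $\delta=1-D/p$.
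\end{proof}

With $\psi=0$, this bounds the variance of the loss. For general $\psi$, it says that the loss cannot be estimated with root mean squared error $o(\sqrt n)$ uniformly on $\Theta$. The next lemma, proved in the Appendix, shows that both thresholds are exact.

\begin{lem}[\textbf{The Sphere}]\label{l:sphere}
Let $X$ be uniform on the sphere of radius $\sqrt{np}$ in $\R^n$, and let $M=p/(1+p)$. As $n\to\infty$, $\mmse(s)/n\to p/(1+sp)$ for each $s>0$, and $\sev(\bar X_1)/n\to4M^3/(1+M)$.
\end{lem}

For this prior $M_+=M$, and the estimator $0$ has $\sev=0$ and $\mse=nM/(1-M)$. So Corollary \ref{c:price} is sharp for every $M\in(0,1)$. The same estimator on the ball of radius $\sqrt{nD}$, with $\psi=0$, shows that Corollary \ref{c:minimax} fails for every $D>R/(1-R)$.

The sphere is also extremal at the other end of the Pareto frontier, where no SNR increment is needed.

\begin{thm}[\textbf{Risk of the Conditional Mean}]\label{t:mean}
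Let $S=X$ with $\E\|X\|^2<\infty$. Write $\Sigma=\Cov(X\mid Y)$, $a=\E\tr\Sigma=nM$ and $b=\E\tr\Sigma^2$, and assume $a>0$. Then
\begin{equation}\label{e:id}
\sev(\bar X_1)=\sev(Y)+4(b-a),\qquad \frac{4a^2}{a+b}\le\sev(Y)\le2n,
\end{equation}
and
\[
\sev(\bar X_1)\ge\frac{4b^2}{a+b}\ge\frac{4nM^3}{1+M}.
\]
\end{thm}

\begin{proof}[Proof of Theorem \ref{t:mean}]
Let $\xi=X-\bar X_1=\E\{Z\mid Y\}-Z$, which has moments of all orders. The conditionally centered losses of $\bar X_1$ and $Y$ are
\[
Q=\|\xi\|^2-\tr\Sigma,\qquad U=\|Z\|^2-\E\{\|Z\|^2\mid Y\}=Q-2\langle\xi,Y-\bar X_1\rangle.
\]
Their average is $T=(Q+U)/2=\langle\bar X_1-X,Z\rangle-\tr\Sigma$, and $\E\{T\mid Y\}=0$.

Given $X$, the map $u:Z\mapsto\bar X_1-X$ is smooth with Jacobian $\Sigma$, and $T=\langle u,Z\rangle-\operatorname{div}u$. The second order Stein formula \cite[Thm.~2.1]{BZ} states that
\[
\E(\langle u,Z\rangle-\operatorname{div}u)^2=\E\|u\|^2+\E\tr\big((\nabla u)^2\big)
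\]
whenever $u$ and $\nabla u$ are square integrable. Hence $\E T^2=a+b$. Gaussian integration by parts gives
\[
\E\{TU\}=\E\{T\|Z\|^2\}=2\E\langle u,Z\rangle=2a,\qquad \E\{TQ\}=2\E T^2-\E\{TU\}=2b.
\]
Therefore $\E Q^2-\E U^2=2\E\{T(Q-U)\}=4(b-a)$. The Cauchy--Schwarz inequality gives $\E U^2\ge4a^2/(a+b)$ and $\E Q^2\ge4b^2/(a+b)$. Also $\E U^2\le\Var\|Z\|^2=2n$. Finally, $b\ge a^2/n$, and $b^2/(a+b)$ increases with $b$.
\end{proof}

The upper bound $\sev(\bar X_1)\le2n+4(b-a)$ contained in \eqref{e:id} also follows from \cite[Thm.~3.1]{BZ}. The quantity $b$ is the familiar expression for $-\mmse'(1)$ \cite{GWSV,KL}. So the risk of the conditional mean equals four times the rate of decay of the MMSE, up to an error of at most $4n$.

\section{Free Hedging at Phase Transitions}\label{s:free}

Theorem \ref{t:mean} suggests that $M_+$ could be replaced by $M$ in Corollary \ref{c:price}. We now show that this is false, even for asymptotically optimal estimators.

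\begin{thm}[\textbf{Free Hedging}]\label{t:free}
For every $M\in(0,1)$ and $\varepsilon>0$ there are arbitrarily large $n$, and priors carried by a sphere in $\R^n$, such that in the direct model
\[
\mmse(1)\ge n(M-\varepsilon),\qquad \mse(MY)=nM,\qquad \sev(MY)\le\varepsilon n,\qquad \sev(\bar X_1)\ge n/\varepsilon.
\]
\end{thm}

Put $p=M/(1-M)$, and call a prior $\mu$ on $\R^k$ \emph{spherical} if $\|X\|^2=kp$ almost surely. Let $\varphi$ be the standard normal density in any dimension, let $f$ be the density of $Y$, and let $\imath(x,y)=\log(\varphi(y-x)/f(y))$ be the information density. With $\imath=\imath(X,Y)$, define the finite quantities
\[
\sM(\mu)=\frac{\mmse(1)}{k},\qquad \sv(\mu)=\frac{\E\Var(\imath\mid Y)}{k},\qquad \sV(\mu)=\frac{\Var\imath}{k}.
\]
Then $\sM\le1$ and $\sv\le\sV$. Note that $\imath+\|Z\|^2/2$ is a function of $Y$, and that
\[
\|X-cY\|^2=(1-c)\|X\|^2+c\|Z\|^2+(c^2-c)\|Y\|^2.
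\]
So every spherical prior satisfies
\begin{equation}\label{e:lin}
\sev(cY)=4c^2k\,\sv(\mu),\qquad \mse(MY)=k\big((1-M)^2p+M^2\big)=kM.
\end{equation}

We must therefore make $\sv$ small while keeping $\sM$ near $M$. A random code has an MMSE transition at its decoding threshold \cite{MGS}. We use a code whose rate is $t$ standard deviations above that threshold. It is decodable with a small probability $\eta$, which costs a fraction $\eta$ of the MMSE. Observing whether it is decodable reduces $\sv$ by an amount of order $\eta t^2$. We then iterate this exchange.

\begin{lem}[\textbf{One Coding Step}]\label{l:step}
Let $\mu$ be spherical with parameters $(\sM,\sv,\sV)$, where $\sv>0$. Let $t>0$ and $\eta=\int_t^\infty\varphi$. For every $\sigma>0$ there is a spherical prior $\mu'$, in some dimension, with
\[
\sM(\mu')\ge(1-\eta)\sM-\sigma,\qquad \sv(\mu')\le\sv-\eta t^2\sv^2/\sV+\sigma,\qquad \sV(\mu')\le\sV+\sigma.
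\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{l:step}]
Consider $\mu^{\otimes\ell}$ in dimension $N=k\ell$, as $\ell\to\infty$. The symbols $f$, $\imath$ and $\E\{\cdot\mid Y\}$ refer to this product model, in which $\imath$ is a sum of $\ell$ i.i.d.\ terms. Put
\[
J=\big\lceil\exp\big(\E\imath+t\sqrt{N\sV}\big)\big\rceil,\qquad R=\log J,\qquad\gamma=N^{1/4}.
\]
Draw a codebook $\cC=(X_1,\dots,X_J)$ i.i.d.\ from $\mu^{\otimes\ell}$. Let $X$ be a uniformly chosen codeword and $Y=X+Z$. Given $\cC$, this is a spherical prior. Unconditionally, $(X,Y)$ follows the product model. Write
\[
\imath_j=\imath(X_j,Y),\qquad D=\sum_je^{\imath_j-R},\qquad w_j=e^{\imath_j-R}/D.
\]
The $w_j$ are the posterior weights given $(\cC,Y)$. Moreover, $D$ is the ratio of the code's output density to $f$, so $\E D^{-1}=1$. By symmetry, we may compute expectations as if $X=X_1$. The other codewords are then independent of $(X,Y)$, and for $j\ge2$ and bounded $G$,
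\begin{equation}\label{e:tilt}
\E\{e^{\imath_j}G(X_j,Y)\mid X,Y\}=\E\{G(X,Y)\mid Y\}.
\end{equation}
We first prove the three bounds on average over $\cC$, with $o(1)$ in place of $\sigma$.

\textit{The parameter $\sV$.} The information density of the code is $\imath_\cC=\imath-\log D$. Write $D=e^{\imath-R}+D'$, where $\E D'\le1$ by \eqref{e:tilt}. Then
\[
-\log(1+D')\le\imath_\cC-\min(\imath,R)=(\imath-R)_+-\log D\le\log(1+D^{-1}).
\]
Since $\log^2(1+x)\le x$ for $x\ge0$, the middle term has $L^2$ norm at most $2$. Truncation does not increase variance, so $N\,\E\sV(\cC)\le\Var\imath_\cC\le(\sqrt{N\sV}+2)^2$.

\textit{The parameter $\sv$.} Put
\[
\zeta=\frac{\imath-\E\{\imath\mid Y\}}{\sqrt N},\qquad \zeta'=\frac{\imath-\E\imath}{\sqrt{N\sV}},\qquad A=\one\{\max_j\imath_j>R+\gamma\}.
\]
The pair $(\zeta,\zeta')$ is asymptotically Gaussian, with variances $\sv$ and $1$ and covariance $\sv/\sqrt\sV$. By \eqref{e:tilt} and Markov's inequality, $\Prob(\max_{j\ge2}\imath_j>R+\gamma)\le e^{-\gamma}$. So $A=\one\{\zeta'>t\}$ with probability tending to one. As $\E\zeta^2=\sv$, it follows that $\E A\to\eta$ and $\E\{\zeta A\}\to\sv\varphi(t)/\sqrt\sV$. The variables $A$, $D$ and $\E\{\imath\mid Y\}$ are functions of $(\cC,Y)$. Hence
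\[
\E\sv(\cC)\le\E\Big(\zeta-\frac{t\sv}{\sqrt\sV}A\Big)^2\longrightarrow\sv-\frac{\sv^2}{\sV}\big(2t\varphi(t)-t^2\eta\big)\le\sv-\frac{\eta t^2\sv^2}{\sV},
\]
where the last step uses $\varphi(t)\ge t\eta$.

\textit{The parameter $\sM$.} Let $\xi_j=X_j-\E\{X\mid Y\}$ and $\xi=X-\E\{X\mid Y\}$, so that $\|\xi_j\|^2\le4Np$. By orthogonality,
\[
N\,\E\sM(\cC)=N\sM-\E\Big\|\sum_jw_j\xi_j\Big\|^2.
\]
Split the sum as $\Lambda_1+\Lambda_2$, where $\Lambda_1$ collects the terms with $\imath_j>R-\gamma$. By Jensen's inequality, the law of large numbers for $\|\xi\|^2/N$, and the central limit theorem,
\[
\E\|\Lambda_1\|^2\le\E\big\{\|\xi\|^2\one\{\imath>R-\gamma\}\big\}=N(\sM\eta+o(1)).
\]
Next consider $D\Lambda_2=\sum_je^{\imath_j-R}\xi_j\one\{\imath_j\le R-\gamma\}$. Its first term has norm at most $2\sqrt{Np}\,e^{-\gamma}$. Given $(X,Y)$, the other terms are i.i.d. By \eqref{e:tilt}, the covariance of their sum has trace at most $4Np\,e^{-\gamma}$, and the mean of their sum is
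\[
(1-1/J)\,\E\big\{\xi\one\{\imath\le R-\gamma\}\mid Y\big\}.
\]
This mean has norm at most $\|\Cov(X\mid Y)\|_{\rm op}^{1/2}\le\sqrt{kp}$, because the covariance is block diagonal with blocks of trace at most $kp$. So $\|D\Lambda_2\|$ is bounded in probability. So is $D^{-1}$, and therefore so is $\|\Lambda_2\|$. Since $\|\Lambda_2\|^2\le4Np$, we get $\E\|\Lambda_2\|^2=o(N)$. Thus $\E\sM(\cC)\ge(1-\eta)\sM-o(1)$.

Finally, fix $\ell$ so that the three averaged bounds hold with slack $\sigma/2$. A product of independently drawn codebooks is a spherical prior whose parameters are the averages of those of its factors. By the law of large numbers, some such product satisfies all three bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:free}]
We may assume $\varepsilon\le M/2$. Fix $v_0\in(0,\varepsilon/4]$ with $M^2/v_0-8\ge1/\varepsilon$. By Lemma \ref{l:sphere}, some spherical $\mu_0$ has $\sM(\mu_0)\ge M-\varepsilon/2$. Put $V_0=\sV(\mu_0)+1$. For $t>0$, let $\eta=\int_t^\infty\varphi$ and $\Delta=\eta t^2v_0^2/(2V_0)$.

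Starting from $\mu_0$, apply Lemma \ref{l:step} as long as $\sv>v_0$, with $\sigma=\min\{2^{-j},\eta,\Delta\}$ at step $j\ge1$. Throughout, $\sv\le\sV\le V_0$. Each step lowers $\sv$ by at least $\Delta$, and lowers $\sM$ by at most $2\eta$. The process therefore stops after at most $1+V_0/\Delta$ steps, and the total decrease of $\sM$ is at most
\[
2\eta+\frac{4V_0^2}{t^2v_0^2}.
\]
For large $t$ this is below $\varepsilon/2$. The final prior has $\sM\ge M-\varepsilon$ and $\sv\le v_0$, and so do all its tensor powers. The first three claims now follow from \eqref{e:lin}.

For the last claim, use \eqref{e:id} with $\sev(Y)\le4nv_0$ and $nM/2\le a\le n$. It gives $a+b\ge a^2/(nv_0)$, and then $\sev(\bar X_1)\ge4(a+b)-8a\ge n(M^2/v_0-8)\ge n/\varepsilon$.
\end{proof}

By Corollary \ref{c:price}, any sequence of such priors with $\varepsilon\to0$ has $M_+\le M/(1+M)<M$. It thus lies at a first-order phase transition, as it must.

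\section{Conclusion}

In additive Gaussian noise, the trade-off between accuracy and risk is governed by the extrinsic error. For direct observations away from first-order phase transitions, reducing $\sev$ to $o(n)$ raises the normalized error from $M$ to at least $M/(1-M)$, and the sphere attains this value. At a transition, the same reduction can be asymptotically free.

Two limitations remain. The threshold is sharp in the direct model, but we do not claim that the constants in Theorems \ref{t:main} and \ref{t:direct}, or their dependence on $\tau$, are optimal. Theorem \ref{t:free} shows only that the bounds must degenerate as $\tau\downarrow0$. Also, Theorem \ref{t:main} says nothing when the extrinsic error equals the MMSE, which can happen in symmetric nonlinear models.

\section{Appendix}

\subsection{Proof of Lemma \ref{l:sens}}

Given $(X,S,Y_s)$, the vector $Y_1$ has law $\mathcal N(Y_s/s,(1-1/s)I)$. So $g_s(Y_s)=\E\{g(Y)\mid X,S,Y_s\}$, and Jensen's inequality gives the bound on the error.

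For $h\in L^2(\mathcal N(a,I))$, define $h_s$ in the same way as $g_s$. It is finite and smooth on $\R^m$, because the smoothing variance is less than one. The heat semigroup $P_t$ satisfies the standard identity $\Var h(a+Z)=\int_0^1\E\|\nabla P_{1-t}h(a+\sqrt tZ)\|^2dt$. Since $h_s(y)=P_{1-1/s}h(y/s)$, the substitution $t=1/s$ turns this into
\begin{equation}\label{e:var}
\Var h(a+Z)=\int_1^\infty\E\|\nabla h_s(sa+W_s)\|^2ds.
\end{equation}
Applying \eqref{e:var} to the coordinates of $g$, conditionally on $(X,S)$, gives $\int_1^\infty\E\|\nabla g_s\|^2ds\le\E\|g(Y)\|^2$.

Now let $\psi$ satisfy $\E\Var(L-\psi(Y)\mid X,S)<\infty$, and put $q=\psi-\|g\|^2$. Then
\[
L-\psi(Y)=\|X\|^2-2\langle X,g(Y)\rangle-q(Y).
\]
For almost every value $(x,a)$ of $(X,S)$, both $g$ and $2\langle x,g\rangle+q$ lie in $L^2(\mathcal N(a,I))$, and hence so does $q$. By \eqref{e:var},
\[
\E\Var(L-\psi(Y)\mid X,S)=\int_1^\infty\E\big\|2\nabla g_s(Y_s)^\top X+\nabla q_s(Y_s)\big\|^2ds.
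\]
Given $Y_s$, the vector inside the norm has covariance $4\nabla g_s^\top\Sigma_s\nabla g_s$. The integrand is therefore at least $4\E\|\Sigma_s^{1/2}\nabla g_s\|^2$. Take the infimum over $\psi$. \hfill$\square$

\subsection{Proof of Lemma \ref{l:cr}}

Let $u_i$ be the $i$th row of $\Pi$, and put $d_i=-\operatorname{div}u_i-\langle u_i,\nabla\log f_s\rangle$. Integration by parts gives $\E\{d_ih\}=\E\langle u_i,\nabla h\rangle$ for smooth $h$ with $h,\nabla h\in L^2(f_s)$. Smooth spatial cutoffs justify this, since $f_s$ has Gaussian tails and $d_i$ grows at most linearly. Taking $h=b_i$ and summing gives $\E\langle b,d\rangle=\E\langle\Pi,\nabla b\rangle$.

Direct differentiation shows that, with $v_i=(\nabla u_i)u_i$,
\[
\langle u_i,\nabla d_i\rangle=u_i^\top H_su_i+\tr\big((\nabla u_i)^2\big)-\operatorname{div}v_i-\langle v_i,\nabla\log f_s\rangle.
\]
The last two terms together have mean zero. Taking $h=d_i$ gives $\E d_i^2=\E\{u_i^\top H_su_i+\tr((\nabla u_i)^2)\}$, as in \cite[(2.15)]{BZ}. Hence $\E\|d\|^2\le\E\tr(\Pi H_s\Pi^\top)+\E\|\nabla\Pi\|^2$. Now expand $\E\|b+d\|^2\ge0$. \hfill$\square$

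\subsection{Proof of Lemma \ref{l:diss}}

The innovation $\tilde W_s=Y_s-\int_0^s\bar S_r\,dr$ is a Brownian motion in the filtration of the observations. Both $\bar X_s$ and $\E\{XX^\top\mid Y_s\}$ are martingales, and $d\bar X_s=C_s\,d\tilde W_s$. Therefore
\[
d\Sigma_s=\sum_k\partial_k\Sigma_s\,d\tilde W_s^k-C_sC_s^\top ds.
\]
All coefficients are bounded, so It\^o's formula gives
\[
\frac{d}{ds}\E\tr\Phi(\Sigma_s)=-\E\tr\big(\Phi'(\Sigma_s)C_sC_s^\top\big)+\frac12\sum_k\E\,\mathrm D^2(\tr\Phi)(\Sigma_s)[\partial_k\Sigma_s,\partial_k\Sigma_s].
\]
The first term is nonnegative because $-\Phi'\ge0$. For the second, work in an eigenbasis of $\Sigma_s$. For a smooth function $h$, let $[h]_{il}$ be the average of $h'$ over the interval between the $i$th and $l$th eigenvalues, or its value there if they coincide. The Daleckii--Krein formula \cite[Thm.~V.3.3]{Bhatia} states that $(\mathrm Dh(\Sigma_s)[G])_{il}=[h]_{il}G_{il}$ for symmetric $G$. The gradient of $\tr\Phi$ is $\Phi'$, and Jensen's inequality gives $\sum_j[\chi_j]_{il}^2\le[\Phi']_{il}$. Thus
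\[
\mathrm D^2(\tr\Phi)(\Sigma_s)[G,G]=\sum_{i,l}[\Phi']_{il}G_{il}^2\ge\sum_j\big\|\mathrm D\chi_j(\Sigma_s)[G]\big\|^2.
\]
Take $G=\partial_k\Sigma_s$ and sum over $k$. \hfill$\square$

\subsection{Proof of Lemma \ref{l:sphere}}

Let $u$ be the cosine of the angle between $X$ and $Y_s$. Given $Y_s$, it has density proportional to $(1-u^2)^{(n-3)/2}e^{\kappa u}$ on $(-1,1)$, where $\kappa=\sqrt{np}\,\|Y_s\|$. By the law of large numbers, $\kappa/n\to\sqrt{sp(1+sp)}$ in probability. The strictly concave function $\frac12\log(1-u^2)+u\sqrt{sp(1+sp)}$ is maximal at $u_*=\sqrt{sp/(1+sp)}$. Laplace's method gives, in probability,
\[
\bar u=\E\{u\mid Y_s\}\to u_*,\qquad n\Var(u\mid Y_s)\to\frac{(1-u_*^2)^2}{1+u_*^2}.
\]
The conditional density is $(n-3)$-strongly log-concave, so $n\Var(u\mid Y_s)\le n/(n-3)$, and we may pass to the limit under expectations. By symmetry, $\bar X_s=\sqrt{np}\,\bar u\,Y_s/\|Y_s\|$. Hence $\mmse(s)/n=p(1-\E\bar u^2)\to p/(1+sp)$. At $s=1$ we have $u_*^2=M$ and $p(1-M)=M$, so
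\[
\frac{\sev(\bar X_1)}{n}=4p^2\,\E\big\{\bar u^2\,n\Var(u\mid Y)\big\}\to\frac{4p^2M(1-M)^2}{1+M}=\frac{4M^3}{1+M}.
\]
\hfill$\square$

\end{document}
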